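# Arithmetic limits on the accuracy of the m-out-of-n bootstrap for sample quantiles of discrete data

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that a quantile level $p$ is a value of a discrete distribution function. Jentsch and Leucht (2016) showed that the uncentered $m$-out-of-$n$ bootstrap then estimates the law of the sample quantile consistently, and they left the optimal choice of $m$ open. We study this choice for the expected Kolmogorov distance and find that it depends on the arithmetic of $p$. First, we treat one quantile, deterministic $m$, and data that are independent, or geometrically strongly mixing with positive long-run variance. For $p=a/b\neq1/2$ in lowest terms, the best rate is $n^{-3/8}$ if $3$ divides $a+b$ and $n^{-1/4}$ otherwise. We give the sharp constants and all optimal resample sizes. The best exponent is $3/8$ for almost every $p$. It is also $3/8$ for every algebraic irrational $p$ outside an explicit nonempty set of quadratic irrationals, on which it is $5/12$. Second, we treat $d\ge2$ such levels and independent data. Here no deterministic $m$ beats $n^{-1/3}$, and the best exponent is $(d+2)/(4d+4)$ for almost every vector of levels. For rational vectors the best rate is $n^{-1/3}$ or $n^{-1/4}$, and no data-driven $m$ improves on it.

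**Keywords** Beta median · Diophantine approximation · Discrete distributions · Lower bounds · $m$-Out-of-$n$ bootstrap · Sample quantiles

## 1 Introduction

Resampling $m=o(n)$ observations is a standard remedy when the ordinary bootstrap fails; see Bickel et al. (1997). Its error typically has a random part of order $(m/n)^{1/2}$ and a systematic part of order $m^{-1/2}$. Balancing the two suggests $m\asymp n^{1/2}$ and the rate $n^{-1/4}$. Bickel and Sakov (2008) studied data-driven choices of $m$. Refined results for quantiles of continuous distributions are due to Sakov and Bickel (2000), Kuffner et al. (2017) and Banerjee and Chakrabarty (2025), among others.

For discrete data, Jentsch and Leucht (2016) proved that the uncentered $m$-out-of-$n$ bootstrap is consistent for sample quantiles. They gave no rate. In their Remark 13 they noted that existing selection rules do not apply directly, suggested $m=n^{2/3}$ on the basis of simulated coverage, and left the optimal choice open. Later work on discrete quantiles, such as Chernozhukov et al. (2020), takes other routes to inference. We know of no earlier sharp rate for this bootstrap.

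Let $X_1,\dots,X_n$ have a cdf $F$ whose support has no accumulation point, and let $\widehat F_n$ be the empirical cdf. Put $Q_p=F^{-1}(p)$ and $\widehat Q_p=\widehat F_n^{-1}(p)$, using left-continuous inverses. Let $\widehat Q^*_{p,m}$ be the sample $p$-quantile of $m$ independent draws from $\widehat F_n$. For levels $0<p_1<\dots<p_d<1$ we study

$$D_n(m)=\sup_{z\in\mathbb R^d}\Big|P^*\big(\widehat Q^*_{p_j,m}\le z_j\ \forall j\big)-P\big(\widehat Q_{p_j}\le z_j\ \forall j\big)\Big|,\qquad R_n(m)=E\,D_n(m).$$

This is the distance in Theorem 8 of Jentsch and Leucht (2016). We call $p$ *critical* if $F(Q_p)=p$. Only at critical levels does $\widehat Q_p$ have a non-degenerate limit, and we consider such levels throughout.

*Toy example: two biased coins.* Let the $X_i\in\{0,1\}$ be independent with $P(X_i=0)=p$. Then $P(\widehat Q_p=0)\to1/2$. Even if $\widehat F_n$ were equal to $F$, the bootstrap would report $P(\mathrm{Bin}(m,p)\ge mp)$ instead.

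- For $p=1/4$ the best resample sizes are $m\equiv2\pmod 4$. The sizes $m=6,10,14$ give $0.466,\ 0.474,\ 0.479$.
- For $p=1/5$ the best sizes are $m\equiv3\pmod5$. The sizes $m=3,8,13$ give $0.488,\ 0.4967,\ 0.4983$.

The first sequence approaches $1/2$ at rate $m^{-1/2}$ and the second at rate $m^{-3/2}$. As a result, the best bootstrap error is of order $n^{-1/4}$ for the first coin and $n^{-3/8}$ for the second.

In the first part of this paper, we show that the attainable accuracy is governed by how well medians of beta distributions approximate $p$. We determine the best exponent for every algebraic level and for almost every real level. Among algebraic levels exactly four exponents occur: $1/4$, $3/8$, $5/12$ and, for the median alone, $1/2$.

In the second part, we consider several quantiles of independent data. We show that removing the marginal biases removes the whole term of order $m^{-1/2}$ from the joint law. The term of order $m^{-1}$, however, is strictly positive for every pair of levels. This gives a barrier at $n^{-1/3}$ without exceptional levels.

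Several ingredients are classical. Oscillations of binomial probabilities were analyzed by Brown et al. (2002). Janson (2021) expanded $P(\mathrm{Bin}(m,p)\le mp)$, and the first-order cancellation in the toy example can be read off his formula (1.2). Decrouez and Hall (2013) showed that the arithmetic of a ratio of sample sizes affects the bootstrap for sums of lattice means. For the approximation $(k-1/3)/(m+1/3)$ to the beta median, see Peizer and Pratt (1968) and Kerman (2011). We refine it by the method of Temme (1992); the gamma analogue of the refinement is in Choi (1994). Applying the subspace theorem to a vector of monomials is a familiar device; see Corvaja and Zannier (2002).

Section 2 treats a single quantile, Sect. 3 treats several, and Sect. 4 concludes. All proofs are in the Appendix.

## 2 A single quantile

### 2.1 Reduction to beta medians

**Definition 1** A deterministic sequence $m=m_n$ is *admissible* if $m\to\infty$ and $m/n\to0$. A sequence $r_n$ is the *optimal order* if $R_n(m)=O(r_n)$ for some admissible $m$ and $\liminf R_n(m)/r_n>0$ for every admissible $m$. The *optimal exponent* is the supremum of all $\gamma$ such that $R_n(m)=O(n^{-\gamma})$ for some admissible $m$.

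In this section $d=1$ and $\sigma^2=p(1-p)$. We assume the following.

**(A)** The level $p$ is critical. The process $(X_t)$ is strictly stationary and strongly mixing with geometrically decaying coefficients, and
$$\omega^2:=\sigma^{-2}\sum_{h\in\mathbb Z}\operatorname{cov}\big(1(X_0\le Q_p),1(X_h\le Q_p)\big)>0 .$$

Independent data are included, with $\omega=1$. The resampling is always i.i.d., which suffices for one quantile by Remark 10 of Jentsch and Leucht (2016).

Let $U_{k:m}$ be the $k$th order statistic of $m$ independent uniform variables. For $k=\lceil mp\rceil$, let $G_m$ be its cdf and $\mu_m$ its median. Throughout, $Z$ is standard normal with cdf $\Phi$ and density $\varphi$. The letters $c,C$ denote positive constants that may depend on the levels and on the law of the data.

**Proposition 2** (Error for a single quantile) *Under (A), every admissible $m$ satisfies*
$$R_n(m)=(1+o(1))\sqrt{\frac m{2\pi}}\;E\left|\frac{\omega Z}{\sqrt n}+\frac{p-\mu_m}{\sigma}\right|+O\big(e^{-cm}+n^{-1/2}\log^2n\big).\tag{1}$$

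To describe $p-\mu_m$, put
$$N=3m+1,\qquad K=3\lceil mp\rceil-1,\qquad x=K/N.\tag{2}$$
Lemma 11 gives
$$\mu_m=x+\frac{c_2(x)}{N^2}+\frac{c_3(x)}{N^3}+O(N^{-4}),\tag{3}$$
where
$$c_2(x)=\frac4{45}\,\frac{(1-2x)(2+x-x^2)}{x(1-x)},\qquad c_3(x)=\frac2{21}\,\frac{1-x+x^2}{x(1-x)}\,c_2(x).$$
On $(0,1)$, both coefficients vanish only at $1/2$.

### 2.2 Rational levels

Let $p=a/b$ in lowest terms, and let $j_0$ be the integer nearest to $(a+b)/3$. Define
$$(r,\kappa)=\begin{cases}\big(1,\ 1/(3b\sigma)\big)&\text{if }3\nmid a+b,\\ \big(2,\ |c_2(p)|/(9\sigma)\big)&\text{if }3\mid a+b.\end{cases}$$
Let $\lambda_r$ be the positive root of $(2r-1)\lambda(2\Phi(\lambda)-1)=2\varphi(\lambda)$, so that $\lambda_1\approx0.88$ and $\lambda_2\approx0.55$.

**Theorem 3** (Sharp lower bound at rational levels) *Assume (A).*

*(i) If $p=a/b\ne1/2$, every admissible $m$ satisfies*
$$\liminf_{n\to\infty}\,n^{\frac{2r-1}{4r}}R_n(m)\ \ge\ C_p:=\frac{\omega}{\sqrt{2\pi}}\Big(\frac{\kappa}{\omega\lambda_r}\Big)^{\frac1{2r}}E|Z+\lambda_r| .$$
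*The normalized error converges to $C_p$ if and only if*
$$am\equiv-j_0\pmod b\ \text{ for all large }n\qquad\text{and}\qquad m\sim\Big(\frac{\kappa\sqrt n}{\omega\lambda_r}\Big)^{1/r}.$$
*In particular, the optimal order is $n^{-1/4}$ if $3\nmid a+b$ and $n^{-3/8}$ if $3\mid a+b$.*

*(ii) If $p=1/2$, the optimal exponent is $1/2$.*

**Table 1** Optimal resample sizes at common levels

| $p$ or $1-p$ | Residue class of $m$ | Order of $m$ | Optimal order |
|---|---|---|---|
| 0.25 | 2 mod 4 | $n^{1/2}$ | $n^{-1/4}$ |
| 0.20 | 3 mod 5 | $n^{1/4}$ | $n^{-3/8}$ |
| 0.10 | 6 mod 10 | $n^{1/2}$ | $n^{-1/4}$ |
| 0.05 | 13 mod 20 | $n^{1/4}$ | $n^{-3/8}$ |
| 0.01 | 66 mod 100 | $n^{1/2}$ | $n^{-1/4}$ |

**Remark 4** For independent data, the optimal sequence in (i) depends only on $p$, so nothing has to be estimated. By (1), the choice $m\asymp n^{2/3}$ has error of exact order $n^{-1/6}$ at every critical level.

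### 2.3 Irrational levels

At an irrational level, the difference $p-x$ can cancel the second term of (3). Among algebraic levels, this happens only on the following set.

**Definition 5** A quadratic irrational $p\in(0,1)$ with conjugate $p'$ is *exceptional* if there are integers $N_0\equiv1$ and $K_0\equiv2\pmod3$ such that
$$(K_0-pN_0)(K_0-p'N_0)=(p'-p)\,c_2(p)\qquad\text{and}\qquad(1-2p)(N_0p-K_0)>0.\tag{4}$$

**Theorem 6** (Irrational levels) *Assume (A).*

*(i) If $p$ is a quadratic irrational, the optimal order is $n^{-5/12}$ if $p$ is exceptional and $n^{-3/8}$ otherwise.*

*(ii) If $p$ is algebraic of degree at least three, the optimal exponent is $3/8$.*

*(iii) For Lebesgue-almost every $p$, the optimal exponent is $3/8$.*

**Example 7** Both roots of $112\,p(1-p)=1$, namely $p\approx0.00901$ and $p\approx0.99099$, are exceptional. Indeed, $p'=1-p$, $(1-2p)^2=27/28$ and $c_2(p)=20(1-2p)$. The equation in (4) becomes
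$$K_0^2-K_0N_0+N_0^2/112=135/7 .$$
The solution $(N_0,K_0)=(16,-1)$ has the required sign for the smaller root, and $(16,17)$ has it for the larger one.

## 3 Several quantiles

### 3.1 Deterministic resample sizes

We now assume the following.

**(B)** The data are i.i.d., $d\ge2$, and the levels $p_1<\dots<p_d$ are critical.

Define $K_j$ and $x_j$ from $p_j$ as in (2), and put $\delta_m=\max_j|Np_j-K_j|$.

**Theorem 8** (Exact order for the joint law) *Under (B), every admissible $m$ satisfies*
$$R_n(m)\asymp e_n(m):=\sqrt{\frac mn}+\frac{\delta_m}{\sqrt m}+\frac1m .$$

The first two terms come from the marginals. The third comes from the dependence between the sample quantiles.

**Corollary 9** (Optimal joint rates) *Assume (B).*

*(i) For all levels and every admissible $m$, we have $\liminf n^{1/3}R_n(m)>0$.*

*(ii) Let $p_j=a_j/b_j$ in lowest terms. The optimal order is $n^{-1/3}$ if $3\mid a_j+b_j$ for all $j$, and $n^{-1/4}$ otherwise.*

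*(iii) For almost every $(p_1,\dots,p_d)$, the optimal exponent is $(d+2)/(4d+4)$.*

For instance, the five levels $0.05,0.2,0.5,0.8,0.95$ jointly admit the rate $n^{-1/3}$, whereas the two quartiles admit only $n^{-1/4}$.

### 3.2 Data-driven resample sizes

At rational levels the lower bound holds for all $m$ simultaneously. It therefore covers every selection rule, even one that knows $F$.

**Theorem 10** (No gain from adaptation) *Assume (B) with rational levels, and let $r_n$ be the optimal order in Corollary 9(ii). For every $\varepsilon>0$ there is a $c>0$ such that*
$$\liminf_{n\to\infty}P\Big(\inf_{m\ge1}D_n(m)\ge c\,r_n\Big)\ge1-\varepsilon .$$

## 4 Conclusion

Table 2 summarizes how far tuning $m$ can improve the consistency result of Jentsch and Leucht (2016).

**Table 2** Optimal exponents at critical levels

| Levels | $d=1$, under (A) | $d\ge2$, under (B) |
|---|---|---|
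| Rational, $3\nmid a_j+b_j$ for some $j$ | $1/4$ | $1/4$ |
| Rational, $3\mid a_j+b_j$ for all $j$ | $3/8$ (median: $1/2$) | $1/3$ |
| Algebraic irrational | $3/8$ (exceptional: $5/12$) | at most $1/3$ |
| Almost all | $3/8$ | $(d+2)/(4d+4)$ |

These bounds concern i.i.d. resampling and the Kolmogorov distance at a fixed distribution. They do not cover other estimators, block resampling or the coverage error of confidence sets. For $d=1$, a null set of transcendental levels remains unclassified. The results are also asymptotic: if the atoms next to the quantile are small, the term $e^{-cm}$ in (1) can dominate at moderate $n$.

## Appendix: Proofs and auxiliary results

### Proofs of the main results

We write $\|\cdot\|$ for the distance to the nearest integer and $|\cdot|$ for the maximum norm. For all integers $m,k$,
$$(3m+1)p-(3k-1)=1+p-3(k-mp).\tag{5}$$
Hence $|Np-K|\le2$ in (2). Conversely, if the left side of (5) has modulus less than one, then $k=\lceil mp\rceil$.

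*Proof of Proposition 2* Put $\widehat\theta=\widehat F_n(Q_p)$. Under (A), $\operatorname{var}\widehat F_n(z)\le C/n$ for all $z$. We use the following theorem of Tikhomirov (1980). For a stationary, geometrically strongly mixing sequence with finite third moments and positive long-run variance, the standardized partial sums are within $O(n^{-1/2}\log^2n)$ of $\Phi$ in Kolmogorov distance. It gives
$$\sqrt n(\widehat\theta-p)\xrightarrow{\mathcal D}\sigma\omega Z,\qquad P(\widehat\theta\ge p)=\tfrac12+O(n^{-1/2}\log^2n).$$

Let $v$ be the support point following $Q_p$, so that $F(Q_p-)<p<F(v)$. We have $P^*(\widehat Q^*_{p,m}\le z)=G_m(\widehat F_n(z))$ and $P(\widehat Q_p\le z)=P(\widehat F_n(z)\ge p)$. Chebyshev's inequality for the sample and Hoeffding's inequality for the resample yield
$$P\big(\widehat Q_p\notin\{Q_p,v\}\big)+E\,P^*\big(\widehat Q^*_{p,m}\notin\{Q_p,v\}\big)=O(e^{-cm}+n^{-1}).\tag{6}$$
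Thus $R_n(m)$ equals $E|G_m(\widehat\theta)-G_m(\mu_m)|$ up to the remainder in (1).

Both $\sqrt m(\widehat\theta-p)$ and $\sqrt m(\mu_m-p)$ tend to zero in probability. By Lemma 11(i),
$$G_m(\widehat\theta)-G_m(\mu_m)=A_n\sqrt{m/(2\pi)}\,(\widehat\theta-\mu_m)/\sigma,$$
where $A_n$ is bounded and tends to one in probability. The Cauchy–Schwarz inequality gives
$$E|(A_n-1)(\widehat\theta-\mu_m)|=o\big(n^{-1/2}+|p-\mu_m|\big).$$
Since $\sqrt n(\widehat\theta-p)$ is bounded in $L^2$, it also converges in the $L^1$-Wasserstein distance. Therefore
$$E|\widehat\theta-\mu_m|=E\big|\sigma\omega Z/\sqrt n+p-\mu_m\big|+o(n^{-1/2}).$$
The last expectation has exact order $n^{-1/2}+|p-\mu_m|$, and (1) follows. □

We record a consequence. Suppose that $|p-\mu_m|\ge cm^{-r}$ for some $r\ge1$ and all large $m$. Then the remainder in (1) is negligible, and for large $n$
$$R_n(m)\ge c\big(\sqrt{m/n}+m^{1/2-r}\big)\ge c\,n^{-(2r-1)/(4r)}.\tag{7}$$

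*Proof of Theorem 3* (i) Let $j=b\lceil mp\rceil-am$, the residue of $-am$ in $\{0,\dots,b-1\}$. This set contains $j_0$, because $j_0\le2b/3$. By (3) and (5),
$$p-\mu_m=\frac{a+b-3j}{bN}-\frac{c_2(p)}{N^2}+O(N^{-3}).$$
On the class $j=j_0$ we get $|p-\mu_m|/\sigma\sim\kappa m^{-r}$. On every other class $|a+b-3j|\ge2$, so $|p-\mu_m|/\sigma\ge(2+o(1))\kappa m^{-r}$. In particular, the remainder in (1) is negligible.

Put $\lambda=\kappa\sqrt n/(\omega m^r)$ and $M(\lambda)=E|Z+\lambda|=\lambda(2\Phi(\lambda)-1)+2\varphi(\lambda)$. On the class $j_0$, formula (1) reads
$$n^{\frac{2r-1}{4r}}R_n(m)\sim\frac{\omega}{\sqrt{2\pi}}\Big(\frac\kappa\omega\Big)^{\frac1{2r}}\lambda^{-\frac1{2r}}M(\lambda).$$
The function $\lambda^{-1/(2r)}M(\lambda)$ tends to infinity at $0$ and at $\infty$. As $M'=2\Phi-1$, its only stationary point is $\lambda_r$. On the other classes, the same calculation with $2\kappa$ gives the larger lower bound $2^{1/(2r)}C_p$. This proves both assertions.

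(ii) For odd $m$, symmetry gives $\mu_m=1/2$. An odd $m\sim C\log n$ with $C$ large yields $R_n(m)=O(n^{-1/2}\log^2n)$. Conversely, $D_n(m)\ge|G_m(\widehat\theta)-P(\widehat\theta\ge p)|$. For every admissible $m$, the variable $\sqrt{n/m}\,(G_m(\widehat\theta)-G_m(p))$ has a non-degenerate normal limit, which no deterministic shift can remove. Hence $\liminf\sqrt{n/m}\,R_n(m)>0$. □

*Proof of Theorem 6* **Step 1: a general upper bound.** Let $a/q$ be a continued fraction convergent of $p$ with $q\ge10$. For $q\le m<2q$ we have $|mp-ma/q|<2/q$, and $ma$ runs through all residues modulo $q$. So one of these $m$ satisfies $\|mp+(1+p)/3\|<3/q$. By (5), $|Np-K|<9/q$, and by (3), $|p-\mu_m|=O(q^{-2})$.

Take for $q$ the largest convergent denominator not exceeding $n^{1/4}$. Then (1) gives $R_n(m)=O(n^{-3/8}+q^{-3/2})$. For quadratic $p$ the partial quotients are bounded, so $q\asymp n^{1/4}$. If $p$ has irrationality exponent two, then $q=n^{1/4-o(1)}$. This covers almost every $p$ and, by Roth's theorem, every algebraic irrational; see Schmidt (1980).

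**Step 2: almost every level.** Fix $\varepsilon\in(0,1)$. The points within $m^{-2-\varepsilon}$ of the median of some $U_{k:m}$, $1\le k\le m$, form a set of measure at most $2m^{-1-\varepsilon}$. By the Borel–Cantelli lemma, almost every $p$ satisfies
$$|p-\mu_m|\ge m^{-2-\varepsilon}\quad\text{for all large }m.\tag{8}$$
Apply (7) and let $\varepsilon\downarrow0$. Together with Step 1, this proves (iii).

**Step 3: degree at least three.** It suffices to prove (8) again. We use the subspace theorem (Schmidt 1980, Chapter VI). It states that if $L_1,\dots,L_s$ are linearly independent linear forms in $s$ variables with algebraic coefficients and $\eta>0$, then the nonzero $z\in\mathbb Z^s$ with $\prod_i|L_i(z)|<|z|^{-\eta}$ lie in finitely many proper rational subspaces.

Suppose that (8) fails. Take $z=(N^2,NK,K^2,1)$ and the independent forms
$$L_1=p^2z_1-2pz_2+z_3,\qquad L_2=pz_1-z_2-c_2(p)z_4,\qquad L_3=z_1,\qquad L_4=z_4 .$$
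For infinitely many $m$, (3) gives $L_2(z)=N^2(p-x)-c_2(p)=O(N^{-\varepsilon})$. For these $m$ we also have $L_1(z)=(Np-K)^2=O(N^{-2})$. The product of the four forms is thus $O(N^{-\varepsilon})$, while $|z|\asymp N^2$.

Hence infinitely many $m$ satisfy one nontrivial rational relation
$$A_1N^2+A_2NK+A_3K^2+A_4=0 .$$
Dividing by $N^2$ and passing to the limit gives $A_1+A_2p+A_3p^2=0$. Since $p$ has degree at least three, $A_1=A_2=A_3=0$, and then $A_4=0$. This contradiction proves (ii).

**Step 4: lower bounds at quadratic levels.** Put $\Delta=(p'-p)c_2(p)$ and
$$S=(K-pN)(K-p'N)=N^2(p-x)(p'-x).$$
The values of $S$ lie in $A^{-1}\mathbb Z$ for a fixed integer $A$.

Suppose that $|p-\mu_m|\le\eta N^{-2}$. By (3), $N^2(p-x)=c_2(p)+O(\eta+N^{-1})$, and so $S=\Delta+O(\eta+N^{-1})$. For a sufficiently small fixed $\eta$ and large $m$, this forces $S=\Delta$ and $(1-2p)(Np-K)>0$. Thus $p$ is exceptional. For non-exceptional $p$ we may therefore use (7) with $r=2$.

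If $S=\Delta$ and $m$ is large, then $p-x=O(N^{-2})$, and hence $p-x=c_2(p)N^{-2}+O(N^{-4})$. Now (3) gives
$$p-\mu_m=-c_3(p)N^{-3}+O(N^{-4}).\tag{9}$$
Since $c_3(p)\ne0$, for exceptional $p$ we may use (7) with $r=3$.

**Step 5: attaining $n^{-5/12}$.** Let $(N_0,K_0)$ satisfy (4), and let $\mathcal O$ be the ring of multipliers of the module $\mathbb Z+\mathbb Zp$. Pell's equation provides a unit $u\in\mathcal O\cap(0,1)$ of norm one. Replacing $u$ by a power, we may assume $u\in1+3\mathcal O$.

Define integers $N_i,K_i$ by $K_i-pN_i=u^i(K_0-pN_0)$. They satisfy the same congruences and the same equation as $N_0,K_0$. Conjugation gives $K_i-p'N_i=u^{-i}(K_0-p'N_0)$, so
$$N_i\sim u^{-i}\,\frac{K_0-p'N_0}{p-p'}=u^{-i}\,\frac{c_2(p)}{N_0p-K_0}.$$
The last fraction is positive by (4). Also $N_ip-K_i\to0$. By (5), for large $i$ the pair $(N_i,K_i)$ is the pair (2) belonging to $m_i=(N_i-1)/3$, and (9) applies to it. The $m_i$ grow geometrically, so we can choose $m_i\asymp n^{1/6}$. Then (1) gives $R_n(m_i)=O(n^{-5/12})$. □

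*Proof of Theorem 8* Now $p$, $x$ and $\widehat\theta=(\widehat F_n(Q_{p_j}))_j$ are vectors. For nonempty $J\subseteq\{1,\dots,d\}$, let
$$H_{m,J}(\theta)=P\big(U_{\lceil mp_j\rceil:m}\le\theta_j,\ j\in J\big),\qquad D'=\max_J\big|H_{m,J}(\widehat\theta)-H_{n,J}(p)\big| .$$
The quantile transformation shows that $D'\le D_n(m)$. By (6), $E(D_n(m)-D')=O(e^{-cm}+n^{-1})$.

By Lemma 11(i), $H_{m,J}$ is Lipschitz with constant $C\sqrt m$. The function $\Gamma_J$ of Lemma 12 is smooth near $p$, and $|x-p|=\delta_m/N\le2/N$. Applying Lemma 12 with sample sizes $n$ and $m$, we obtain
$$H_{n,J}(p)=\Gamma_J(p)+O(n^{-1/2}),\qquad D'\le C\big(\sqrt m\,|\widehat\theta-x|+m^{-1}+n^{-1/2}\big).$$
Taking expectations gives $R_n(m)\le Ce_n(m)$.

For the lower bound, let $m$ and $n$ be large, with no relation between them. Suppose that $D_n(m)\le c_0$, where $c_0$ is a small constant. For singletons $J$ we have $\Gamma_J=1/2$, so Lemma 11(i) and (3) give
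$$\sqrt m\,|\widehat\theta-x|\le C\big(D_n(m)+n^{-1/2}+m^{-3/2}\big).$$
For $J=\{1,2\}$, Lemma 12(ii) gives
$$\zeta/m\le D_n(m)+C\big(\sqrt m\,|\widehat\theta-x|+|x-p|+n^{-1/2}+m^{-3/2}\big)$$
with a constant $\zeta>0$. Use $|x-p|\le|\widehat\theta-x|+|\widehat\theta-p|$, combine the two inequalities and absorb $m^{-3/2}$. This yields
$$\sqrt m\,|\widehat\theta-x|+m^{-1}\le C\big(D_n(m)+n^{-1/2}+|\widehat\theta-p|\big).\tag{10}$$

For $\eta\in(0,1)$, consider the event
$$\mathcal A_{n,m}=\big\{|\widehat\theta-p|\le\eta^{-1}n^{-1/2},\ \ |\widehat\theta-x|\ge\eta\,n^{-1/2}\big\}.$$
On this event $|x-p|\le(1+\eta^{-2})|\widehat\theta-x|$, so the left side of (10) is at least $c_\eta e_n(m)$. The last two terms on the right contribute at most $C_\eta n^{-1/2}\le C_\eta e_n(m)/\sqrt m$. Hence there are $m_1=m_1(\eta)$ and $c'_\eta>0$ such that, for large $n$ and all $m\ge m_1$,
$$D_n(m)\ge\min\{c_0,\ c'_\eta e_n(m)\}\quad\text{on }\mathcal A_{n,m}.\tag{11}$$
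The vector $\sqrt n(\widehat\theta-p)$ has a nonsingular normal limit. For small $\eta$ and large $n$, therefore, $P(\mathcal A_{n,m})\ge1/2$ uniformly in $m$. Since $e_n(m)\to0$ for admissible $m$, the lower bound follows. □

*Proof of Corollary 9* (i) We always have $\sqrt{m/n}+1/m\ge n^{-1/3}$.

(ii) If $3\nmid a_j+b_j$ for some $j$, then $1/b_j\le\delta_m\le2$ for all $m$ by (5). This gives the order $n^{-1/4}$. Otherwise no $b_j$ is divisible by $3$, so we can choose $m\asymp n^{1/3}$ such that $b_1\cdots b_d$ divides $N$. Then $Np_j=(N/b_j)a_j\equiv-N\equiv2\pmod3$, and (5) shows that $\delta_m=0$.

(iii) By the Borel–Cantelli lemma, almost every $p$ has the following two properties for every $\varepsilon>0$:
$$\delta_m\ge m^{-1/d-\varepsilon}\ \text{ for all large }m,\qquad\|h\cdot p\|\ge c_\varepsilon|h|^{-d-\varepsilon}\ \text{ for all }h\in\mathbb Z^d\setminus\{0\}.$$
The first property and Theorem 8 give (7) with $r=1+1/d+\varepsilon$. So the exponent is at most $(d+2)/(4d+4)$.

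For the converse, take smooth probability densities $\chi$ and $w$ supported in $[-1,1]^d$ and $[1,2]$, respectively. Let $\alpha_j=(1+p_j)/3$ and $\rho=M^{-1/d+\varepsilon}$ with $0<\varepsilon<1/d$. Poisson summation gives
$$\sum_m w\Big(\frac mM\Big)\sum_{k\in\mathbb Z^d}\rho^{-d}\chi\Big(\frac{mp+\alpha-k}\rho\Big)=\sum_{h\in\mathbb Z^d}\widehat\chi(\rho h)\,e^{2\pi ih\cdot\alpha}\sum_mw\Big(\frac mM\Big)e^{2\pi imh\cdot p}.$$
We split the right side into three parts as $M\to\infty$.

- The term $h=0$ equals $M(1+o(1))$.
- For $0<|h|\le M^{1/d-\varepsilon/2}$, the second property, used with a smaller $\varepsilon$, shows that $M\|h\cdot p\|$ exceeds a fixed positive power of $M$. The inner sum is then $O(M^{-A})$ for every $A$.
- For larger $h$ we have $\rho|h|\ge M^{\varepsilon/2}$. By the rapid decay of $\widehat\chi$, these terms sum to $O(M^{-A})$.

The left side is therefore positive for large $M$. By (5), some $m\in[M,2M]$ has $\delta_m\le3\rho$. Take $M=n^{d/(2d+2)}$ and note that $m^{-1}\le m^{-1/2-1/d}$. Theorem 8 gives $R_n(m)=O(n^{-(d+2)/(4d+4)+\varepsilon})$. □

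*Proof of Theorem 10* At rational levels, the vector $(Np_j-K_j)_j$ takes finitely many values. So all vectors $x-p$, $m\ge1$, lie in one finite union $\mathcal L$ of lines through the origin. Since $d\ge2$, the normal limit of $\sqrt n(\widehat\theta-p)$ gives no mass to $\mathcal L$. For small $\eta$ we therefore have
$$\liminf_{n\to\infty}P\Big(\bigcap_{m\ge1}\mathcal A_{n,m}\Big)\ge1-\varepsilon .$$
As $e_n(m)\ge c\,r_n$ for all $m$, inequality (11) settles all $m\ge m_1$. For $m<m_1$,
$$P^*\big(\widehat Q^*_{p_1,m}>Q_{p_2}\big)\ge(1-\widehat\theta_2)^{m_1}\xrightarrow{P}(1-p_2)^{m_1}>0,$$
whereas $P(\widehat Q_{p_1}>Q_{p_2})\to0$. So $\min_{m<m_1}D_n(m)$ exceeds a positive constant with probability tending to one. □

### Auxiliary results

**Lemma 11** (Beta densities and medians) *Fix $p\in(0,1)$ and let $m\to\infty$.*

*(i) We have $G_m'\le C\sqrt m$, and $\sigma m^{-1/2}G_m'(p+\sigma z/\sqrt m)\to\varphi(z)$ locally uniformly. For large $m$ and all $\theta$,*
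$$|G_m(\theta)-1/2|\ge c\min\{1,\sqrt m\,|\theta-\mu_m|\}.$$

*(ii) Expansion (3) holds.*

*Proof* The first two claims in (i) follow from Stirling's formula. The third follows from them, from (ii) and from the monotonicity of $G_m$.

For (ii), put $\nu=N/3$, $\tau^2=x(1-x)$, $\beta=(1-2x)/\tau$ and $B=\beta(2\beta^2+9)$. All estimates below are uniform for $x$ near $p$. The density $G_m'(u)$ is proportional to
$$e^{-\nu\Lambda}\,(u(1-u))^{-2/3},\qquad\Lambda=x\log\frac xu+(1-x)\log\frac{1-x}{1-u}.$$
Write $u=x+\tau t$, so that $u(1-u)=\tau^2h$ with $h=1+\beta t-t^2$. In the coordinate $s=\int_0^th^{-2/3}$, which has bounded range, the density is proportional to $e^{-\nu\Lambda}$. Differentiating with $dt/ds=h^{2/3}$ gives
$$\frac{d\Lambda}{ds}=th^{-1/3},\qquad\frac{d^3\Lambda}{ds^3}=\frac{2t}9\Big(\frac{\beta^2+4}h-1\Big),\qquad t=s+\frac\beta3s^2+\frac{\beta^2-6}{27}s^3-\frac{5\beta}{54}s^4+O(s^5).$$
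Substitution yields $\Lambda=s^2/2+\sum_{j\ge4}\ell_js^j$, where
$$\ell_4=\frac{\beta^2+3}{108},\qquad\ell_5=-\frac B{810},\qquad\ell_7=-\frac{(\beta^2+3)B}{10206}.$$

The variable $w=\operatorname{sgn}(s)\sqrt{2\Lambda}$ has density proportional to $e^{-\nu w^2/2}g(w)$, where $g=ds/dw$ is integrable. By Lagrange inversion, the $j$th Taylor coefficient $g_j$ of $g$ is the coefficient of $s^j$ in $(2\Lambda/s^2)^{-(j+1)/2}$. Thus $g_0=1$, $g_1=0$ and
$$g_3=-4\ell_5=\frac{2B}{405},\qquad g_5=-6\ell_7+48\ell_4\ell_5=\frac{(\beta^2+3)B}{25515}.$$
By Laplace's method, the median $w_*$ of $w$ satisfies
$$\int_0^{w_*}e^{-\nu w^2/2}g(w)\,dw=\frac12\int_0^\infty e^{-\nu w^2/2}\big(g(w)-g(-w)\big)\,dw=\frac{2g_3}{\nu^2}+\frac{8g_5}{\nu^3}+O(\nu^{-4}).$$
Hence $w_*=O(\nu^{-2})$, the left side equals $w_*+O(\nu^{-5})$, and $\mu_m=x+\tau w_*+O(\nu^{-4})$. The identities $\tau B=(1-2x)(2+\tau^2)/\tau^2$ and $\beta^2+3=(1-\tau^2)/\tau^2$ now give (3). □

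**Lemma 12** (Orthant probabilities of uniform order statistics) *Fix $0<p_1<\dots<p_d<1$, and let $x=(K_j/N)_j$. With a standard Brownian motion $\mathbb B$, put $\Gamma_J(x)=P\big(\mathbb B(x_j/(1-x_j))\le0,\ j\in J\big)$.*

*(i) For every nonempty $J$, we have $H_{m,J}(x)=\Gamma_J(x)+O(m^{-1})$.*

*(ii) For $J=\{1,2\}$, we have $H_{m,J}(x)=\Gamma_J(x)+\zeta/m+O(m^{-3/2})$. Here, with $t_j=p_j/(1-p_j)$,*
$$\zeta=\frac1{72\pi}\sqrt{\frac{t_1}{t_2-t_1}}\,\Big(6+2t_1+t_2+\frac1{t_1}+\frac2{t_2}\Big)>0 .$$

*Proof* We may assume $J=\{1,\dots,d\}$. Let $\nu=N/3$, $\epsilon=\nu^{-1/2}$, $k_j=\lceil mp_j\rceil$, $y_j=1/(1-x_j)$ and $y_0=1$. Put $W_0=0$ and
$$W_j=\sqrt\nu\,\big(-\log(1-U_{k_j:m})-\log y_j\big).$$
Then $H_{m,J}(x)=P(W_j\le0\ \forall j)$.

By Rényi (1953), the variables $-\log(1-U_{k:m})$ have the same joint law as the sums $\sum_{i=m-k+1}^mE_i/i$, where the $E_i$ are independent standard exponentials. So the increments $W_j-W_{j-1}$ are independent. The $r$th cumulant of the sum with $k=k_j$ is
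$$(r-1)!\sum_{i=m-k_j+1}^mi^{-r}=(r-1)!\int_{\nu/y_j-1/6}^{\nu+1/6}u^{-r}\,du+O(\nu^{-r-1}).$$
For imaginary $z$ with $|z|\le c\sqrt m$, it follows that
$$\log Ee^{zW_j}=\frac{y_j-1}2z^2+\frac\epsilon6\big[(y_j+1)z+(y_j^2-1)z^3\big]+\frac{\epsilon^2}{12}\big[(y_j^2+1)z^2+(y_j^3-1)z^4\big]+O\big(\epsilon^3(|z|+|z|^5)\big).\tag{12}$$
For $j\ge2$, the expansion for the $j$th increment is the difference of two such expressions.

The characteristic function of each increment has modulus at most $(1+ct^2/m)^{-cm}$ at $t\in\mathbb R$. Fourier inversion therefore gives an Edgeworth expansion of its cdf through order $\epsilon^2$, with uniform error $O(\epsilon^3)$. When the other increments are fixed, the event $\{W_j\le0\ \forall j\}$ is a half-line in the remaining one. We may thus replace the laws of the increments by their expansions one at a time, with total error $O(\epsilon^3)$. The leading term is $\Gamma_J(x)$.

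(i) We show that the term of order $\epsilon$ vanishes. Put $a_j=y_j-y_{j-1}$ and $\xi_j=(w_j-w_{j-1})/a_j$, with $w_0=0$ and $\xi_{d+1}=0$. Let $f(w)$ be the density of $(\mathbb B(y_j-1))_j$, so that $\partial_j\log f=-(\xi_j-\xi_{j+1})$. By (12), the term in question is $\frac\epsilon6\int_{w\le0}Lf\,dw$, where
$$L=2\xi_1+w_d+\sum_j(y_j+y_{j-1})(a_j\xi_j^3-3\xi_j).$$
Set $\psi_j=2y_j(\xi_j+\xi_{j+1})-w_j$. We sum by parts and use
$$2(y_jw_j-y_{j-1}w_{j-1})=a_j(w_j+w_{j-1})+(y_j+y_{j-1})a_j\xi_j .$$
This gives
$$\sum_jw_j\psi_j(\xi_j-\xi_{j+1})=\sum_j(y_j+y_{j-1})a_j\xi_j^3,\qquad\sum_j\partial_j(w_j\psi_j)=3\sum_j(y_j+y_{j-1})\xi_j-2\xi_1-w_d .$$
Together, these identities say that
$$Lf=-\sum_j\partial_j(w_j\psi_jf).$$
The function $w_j\psi_jf$ vanishes on $\{w_j=0\}$ and at infinity. Hence $Lf$ integrates to zero over the orthant, which proves (i).

(ii) Let $d=2$. Write $a=a_1$, $b=a_2$, $t=a+b$, $A=y_1+1=a+2$ and $B=y_1+y_2=A+t$. With independent standard normals $Z_1,Z_2$, define
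$$\Theta(h_1,h_2)=P\big(\sqrt aZ_1+h_1\le0,\ \ \sqrt aZ_1+\sqrt bZ_2+h_1+h_2\le0\big).$$
By (12), the coefficient of $\epsilon^2$ is $\frac1{72}(T_1^2+6T_2)\Theta(0)$, where
$$T_1=A\partial_1+b\partial_2+aA\partial_1^3+bB\partial_2^3,$$
$$T_2=(y_1^2+1)\partial_1^2+bB\partial_2^2+(y_1^3-1)\partial_1^4+(y_2^3-y_1^3)\partial_2^4 .$$

Let $\langle i,j\rangle=2\pi\sqrt{ab}\,\partial_1^i\partial_2^j\Theta(0)$. Direct integration gives $\Theta(0)=\frac14+\frac1{2\pi}\arctan\sqrt{a/b}$ and $\langle1,1\rangle=b/t$. The heat equations $\partial_1^2\Theta=2\partial_a\Theta$ and $\partial_2^2\Theta=2\partial_b\Theta$ then yield
$$\langle2,0\rangle=\frac bt,\qquad\langle0,2\rangle=-\frac at,$$
$$\langle4,0\rangle=\langle3,1\rangle=-\frac{b(2a+t)}{at^2},\qquad\langle1,3\rangle=\frac{a-b}{t^2},\qquad\langle0,4\rangle=\frac{a(2b+t)}{bt^2},$$
$$\langle6,0\rangle=\frac{b(8a^2+4at+3t^2)}{a^2t^3},\qquad\langle3,3\rangle=\frac1{at}-\frac{4(a-b)}{t^3},\qquad\langle0,6\rangle=-\frac{a(8b^2+4bt+3t^2)}{b^2t^3}.$$
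Inserting these values, we obtain
$$2\pi\sqrt{ab}\,T_1^2\Theta(0)=\frac{2bA^2-3aB^2-10abA-5ab^2-2abt}{t},$$
$$2\pi\sqrt{ab}\,T_2\Theta(0)=\frac{3aB^2-bA^2+8abA+3abt+2ab(b-a)}{4t}.$$
With $A=a+2$, $B=a+t+2$ and $b=t-a$, the first expression plus six times the second equals
$$2a\Big(6+2a+t+\frac1a+\frac2t\Big).$$
Finally, $a=t_1+O(m^{-1})$, $t=t_2+O(m^{-1})$ and $\epsilon^2=m^{-1}+O(m^{-2})$. This gives the stated value of $\zeta$. □
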